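# The Critical Margin of Boosting with a Variable Asymmetric Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

*A detector pays more for a missed target than for a false alarm, so Boosting algorithms for detection weight the two classes by an asymmetric factor. Hou, Liu and Tan proposed to re-optimize this factor in every round. In this paper, we ask how good the weak classifiers must be for the resulting algorithm to boost, and we find the exact answer. With a fixed factor, every positive margin suffices. With a variable factor, there is a positive critical margin, given by an explicit equation. Above it, the training error decreases exponentially. Below it, there are separable training sets on which the algorithm permanently misclassifies one whole class and almost all of the other, although the weak learner is exhaustive. On these sets no recombination of the selected classifiers separates the classes. When the factor ranges over [0.5, 0.9] and each round is optimized exactly, the critical margin is 0.966, which corresponds to a weak classifier error of 1.7%. The result also disproves the published error bound of the algorithm and gives a valid replacement.*

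## 1 Introduction

AdaBoost [4, 12] fits any training set on which the weak learner always beats random guessing by a fixed amount, however small. This property is what makes it a Boosting algorithm. Its finer behavior is also known. Rätsch and Warmuth [9] bounded from below the margin that it attains. Rudin *et al.* showed that it can cycle and miss the maximum margin [10], and that the bound of [9] is tight when the weak learner need not return the best classifier [11].

In object detection the two kinds of error have unequal costs. Viola and Jones [13] spread an asymmetric weighting over the rounds. Masnadi-Shirazi and Vasconcelos [8] placed fixed costs in the exponent of the loss, and noted that heuristic changes to the weight update come without convergence guarantees. Many variants are compared in [7]. Bressan *et al.* characterized the asymmetric weak learning guarantees that some algorithm can boost [1], and gave a booster that searches for the right costs [2]. Their search restarts the Boosting process for each trial value, so the costs are fixed within a run.

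Hou, Liu and Tan [5] instead tune the asymmetric factor inside a single run, together with each weak classifier. Costs that change between rounds also appear, in a different form, in AdaCC [6]. Theorem 1 of [5] asserts that the usual product bound on the training error survives up to a constant. Its proof assumes that a certain sum over the rounds stays bounded. We know of no work that determines when this algorithm actually converges.

In this paper, we determine the margin that it needs, for both ways of tuning the factor given in [5]. The sufficient condition rests on a sharper error bound. The matching counterexamples are finite, start from the prescribed uniform weights, use the best weak classifier in every round, and fail for all large numbers of rounds. Every fixed factor boosts, so the failure is caused by the freedom to choose among factors.

Section 2 gives the definitions, the algorithm and the theorems. Section 3 gives numerical values and a small example, and Section 4 concludes. The proofs are in the Appendix.

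## 2 Boosting with a Variable Factor

### 2.1 Asymmetric Error and Margin

The training set consists of samples $(x_i,y_i)$, $i=1,\dots,N$, with $y_i=\pm1$. Repetitions are allowed. Each class has initial weight $1/2$, spread uniformly. Let $FRR$ and $FAR$ be the initial weights of the falsely rejected and the falsely accepted samples. Fix $1/2<a<1$, and put $b=1-a$ and $k=a/b$. The normalized asymmetric error of [5] is

$$\varepsilon=\frac{a\,FRR+b\,FAR}{\sqrt{ab}}. \tag{1}$$

The weak classifiers form a finite set $\mathcal H$ of $\pm1$-valued functions, closed under negation. We assume that none of them is correct on every sample.

The training set has *margin at least* $\theta\in(0,1)$ if some convex combination $f$ of $\mathcal H$ satisfies $y_if(x_i)\ge\theta$ for all $i$. By the minimax theorem, this holds exactly when every weighting of the samples admits a weak classifier of error at most $(1-\theta)/2$. We will use the function of Rätsch and Warmuth [9],

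$$\Upsilon(\theta)=\frac{\ln\cosh\phi}{\phi},\qquad \phi=\operatorname{artanh}\theta, \tag{2}$$

which increases continuously from 0 to 1.

### 2.2 The Algorithm and Its Critical Margin

The algorithm is shown in Figure 1. Rule I is the rule in Figure 1 of [5]. Rule II is the exact minimization used in the experiments of [5], where $a=0.9$. It agrees with Eq. (28) of that paper whenever the factor given there lies in $[1/2,a]$. The remaining case is not spelled out in [5], and we take the constrained minimum.

---

**Algorithm: AdaBoost with a Variable Asymmetric Factor**

**Initialize:** weights $w^1_i$ as in Section 2.1.

For $t=1,\dots,T$:

1. Choose $h_t\in\mathcal H$, $a_t\in[1/2,a]$ and $\alpha_t\ge0$. Write $b_t=1-a_t$, and let $y_i^t=a_t$ for positives and $y_i^t=-b_t$ for negatives.
   - **Rule I.** Maximize $\gamma_t=\frac1{a_t}\sum_i w_i^ty_i^th_t(x_i)$, and set $\alpha_t=\frac1{a_t}\operatorname{artanh}\gamma_t$.
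   - **Rule II.** Minimize the normalizer $Z_t$ of step 2.
2. Set $w_i^{t+1}=w_i^te^{-\alpha_ty_i^th_t(x_i)}/Z_t$, where $Z_t$ makes the sum equal to 1.

**Output:** accept $x$ if $F_T(x)=\sum_{t\le T}\alpha_th_t(x)\ge\ln(b/a)$.

---

**Figure 1. The algorithm of [5] with its two tuning rules.**

Define

$$\kappa=\frac{2a-1}{2a+1}\ \ \text{(Rule I)},\qquad \kappa=\frac{1-2b}{1+2b}\ \ \text{(Rule II)}. \tag{3}$$

The *critical margin* $\theta^*$ is the solution of $\Upsilon(\theta^*)=\kappa$. Equivalently, it is the root in $(0,1)$ of

$$(1+\theta)^{2a}(1-\theta)=1\ \ \text{(Rule I)},\qquad (1+\theta)(1-\theta)^{2b}=1\ \ \text{(Rule II)}. \tag{4}$$

The next theorem shows that the worst-case limiting fraction of misclassified samples jumps from 1 to 0 at $\theta^*$.

**Theorem 1** *The following hold for either rule, however ties are broken.*

*(i) If $\theta>\theta^*$, then on every training set of margin at least $\theta$,*

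$$\varepsilon\le\Big(\prod_{t=1}^TZ_t\Big)^{1-\kappa/\Upsilon(\theta)}\le(1-\theta^2)^{\frac T2\left(1-\kappa/\Upsilon(\theta)\right)}. \tag{5}$$

*(ii) If $\theta<\theta^*$ and $\delta>0$, there are a finite training set and a set $\mathcal H$, with margin at least $\theta$, such that*

$$y_iF_T(x_i)\to-\infty\qquad(T\to\infty)$$

*for every sample of one class and for at least a fraction $1-\delta$ of the other. The wholly misclassified class is the negatives under Rule I and the positives under Rule II. Each of its samples has a twin in the opposite class on which all selected classifiers take the same values.*

For fixed $a$ and $\theta>\theta^*$, part (i) gives zero training error after $O(\ln N)$ rounds. In part (ii) the two classes are ranked in almost the reverse order, so tuning the final threshold cannot repair the classifier. Because of the twins, no function of the selected classifiers has zero training error.

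For rational $a$ there is no boundary case. Eq. (4) then gives an integer polynomial with leading coefficient $\pm1$, so $\theta^*$ is irrational. The maximum margin of a training set is the value of a rational linear program, so it never equals $\theta^*$.

Theorem 1 of [5] claims the bounds $C\prod_t\sqrt{1-\gamma_t^2}$ and $C\prod_t2(\sqrt{A_tB_t}+\sqrt{C_tD_t})$ for $\varepsilon$. Here $A_t,B_t$ are the weights of the accepted and rejected positives under $h_t$, and $C_t,D_t$ are those of the negatives. The first product is at most $(1-\theta^2)^{T/2}$ under Rule I. The second is at most $\prod_tZ_t\le(1-\theta^2)^{T/2}$ under either rule. By part (ii), neither bound holds with $C$ independent of $T$, even if $C$ may depend on the data. The step that fails is the assumption that $\sum_t(a_t-\frac12)\alpha_t$ is bounded.

The underlying reason is that the positives are reweighted by $\sum_ta_t\alpha_th_t$ and the negatives by $\sum_tb_t\alpha_th_t$. For a fixed factor both sums are multiples of $F_T$, and every positive margin suffices, as we recall in the Appendix. For a variable factor, each sum can be right on its own class while $F_T$ is wrong on both.

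### 2.3 Other Choices of the Coefficients

One may hope that shorter steps remove the threshold. For Rule I they lower it to $\kappa$, and no choice of steps lowers it further.

**Theorem 2** *Let $h_t$ and $a_t$ be selected by Rule I, and allow arbitrary coefficients $\alpha_t\ge0$. Let $\kappa=(2a-1)/(2a+1)$.*

*(i) If $\theta>\kappa$, then $\alpha_t=s/a_t$ with a sufficiently small constant $s>0$ makes $\varepsilon$ decrease exponentially on every training set of margin at least $\theta$.*

*(ii) If $\theta<\kappa$, there are a training set and a set $\mathcal H$, with margin at least $\theta$, on which only constant classifiers are selected, whatever the coefficients.*

## 3 Examples

Table 1 lists the roots of Eq. (4). At $a=0.9$, the weak classifier error that guarantees convergence is about 23% for Rule I and 1.7% for Rule II, against 50% for AdaBoost. Thus the rule that makes more progress per round needs much better weak classifiers. As $a\to1$, the critical margin of Rule I tends to $(\sqrt5-1)/2$.

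| Largest factor $a$ | $\to0.5$ | 0.6 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|
| Rule I | 0 | 0.181 | 0.389 | 0.541 | 0.618 |
| Rule II | 0 | 0.220 | 0.618 | 0.966 | 1 |

**Table 1. Critical margins when the factor ranges over $[1/2,a]$.**

Well below the threshold, failure can be checked by hand. Take $a=0.9$, five positives and five negatives, each class indexed modulo 5. Let $d_j$ err on samples $j$ and $j+1$ of both classes. The average of the five $d_j$ has margin $1/5$. Let $\mathcal H$ consist of the $\pm d_j$ and the two constants.

Since $1/5<\kappa=2/7$, the proof of Theorem 2 shows that Rule I selects only constants. Under Rule II, each $\pm d_j$ gives $Z\ge\sqrt{24}/5>0.97$. The first round therefore selects the constant $+1$, with $a_1=0.9$, $\alpha_1=\ln9$ and $Z_1\approx0.692$. This leaves the positives with weight $0.1$. The second round selects $-1$, with $a_2=0.5$, $\alpha_2=\ln 9$ and $Z_2=0.6$, and restores the initial weights. So $\prod_tZ_t\to0$, while the output accepts every sample.

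## 4 Conclusions

Re-optimizing the asymmetric factor in each round costs AdaBoost its ability to boost arbitrarily weak classifiers. We have found the exact margin needed under both tuning rules. Above it, the product bound holds with a reduced exponent. Below it, almost the whole training set can be misclassified.

These are worst-case results, and they do not contradict the detection rates measured in [5]. The sharp counterexamples contain no constant classifier. If $\mathcal H$ is required to contain the constants, our results place the threshold of Rule I between $\kappa$ and $\theta^*$, and we have not determined its value.

## Appendix

We treat the two rules together. The *leading class* $\mathcal L$ is the positives under Rule I and the negatives under Rule II. The other class is $\mathcal O$. A round multiplies the weights by $e^{-s\,yh(x)}$ on $\mathcal L$ and by $e^{-\rho s\,yh(x)}$ on $\mathcal O$, and its coefficient is $\alpha=(1+\rho)s$. Thus

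- under Rule I, $s_t=a_t\alpha_t$ and $\rho$ ranges over $[\rho_-,\rho_+]=[1/k,1]$;
- under Rule II, $s_t=b_t\alpha_t$ and $\rho$ ranges over $[\rho_-,\rho_+]=[1,k]$.

In both cases

$$\kappa=\frac{\rho_+-\rho_-}{2+\rho_++\rho_-}. \tag{6}$$

Suppose $yh(x)$ has weighted mean $\tanh\chi$ on some set of samples. A step $s$ on that set changes the mean to $\tanh(\chi-s)$. Before normalization, it multiplies the weight of the set by

$$\cosh s-\tanh\chi\,\sinh s=\frac{\cosh(s-\chi)}{\cosh\chi}. \tag{7}$$

### Proof of Theorem 1(i)

Put $\bar a=(1+\kappa)/2$ and $\bar b=1-\bar a$. Then

$$|a_t-\bar a|\,\alpha_t=|b_t-\bar b|\,\alpha_t\le\kappa s_t. \tag{8}$$

Indeed, for fixed $\alpha_t$ the left side is convex in $a_t$ and the right side is affine. By Eq. (3) they are equal at $a_t=1/2$ and at $a_t=a$.

We unfold the weight update as in [12] and apply Eq. (8):

$$\prod_tZ_t=\sum_iw_i^1e^{-\sum_t\alpha_ty_i^th_t(x_i)}\ge e^{-\kappa\sum_ts_t}\Big(\sum_{y_i=1}w_i^1e^{-\bar aF_T(x_i)}+\sum_{y_i=-1}w_i^1e^{\bar bF_T(x_i)}\Big).$$

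The decision threshold is $-\ln k$, so the last bracket is at least $k^{\bar a}FRR+k^{-\bar b}FAR=k^{\bar a-1/2}\varepsilon\ge\varepsilon$. Hence, for any choices of $h_t$, $a_t$ and $\alpha_t\ge0$,

$$\varepsilon\le e^{\kappa\sum_ts_t}\prod_tZ_t. \tag{9}$$

With $\phi=\operatorname{artanh}\theta$, we next show that

$$1/Z_t\ge\cosh\max(s_t,\phi). \tag{10}$$

Under Rule I, the choice $a_t=1/2$ is available, so $\gamma_t\ge\theta$ and $s_t\ge\phi$. The numbers $y_i^th_t(x_i)/a_t$ lie in $[-1,1]$, so convexity gives

$$Z_t\le\cosh s_t-\gamma_t\sinh s_t. \tag{11}$$

The right side equals $1/\cosh s_t$, which proves Eq. (10).

Under Rule II, the ordinary AdaBoost step is available, so $Z_t\le1/\cosh\phi<1$ and $\alpha_t>0$. Put $m_i=\alpha_ty_i^th_t(x_i)$. Stationarity in $\alpha_t$ gives $\sum_iw_i^{t+1}m_i=0$. We have $|m_i|\ge s_t$, and outside $(-s_t,s_t)$ the exponential lies above its secant line through $\pm s_t$. Therefore

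$$\frac1{Z_t}=\sum_iw_i^{t+1}e^{m_i}\ge\sum_iw_i^{t+1}\Big(\cosh s_t+m_i\frac{\sinh s_t}{s_t}\Big)=\cosh s_t,$$

which proves Eq. (10) again.

Since $(\ln\cosh s)/s$ increases, Eq. (10) gives $\ln(1/Z_t)\ge\Upsilon(\theta)s_t$. It also gives $Z_t\le\sqrt{1-\theta^2}$. Substituting in Eq. (9) yields Eq. (5). ∎

If the factor is fixed at some $a'\in[1/2,a]$, the same computation with $\bar a=a'$ gives $\varepsilon\le\prod_tZ_t$. Averaging over the convex combination $f$ shows that some classifier has $\gamma\ge\theta/k$. So $Z_t\le\sqrt{1-\theta^2/k^2}$ under either rule, and every positive margin suffices.

### Proof of Theorem 1(ii)

A small group of samples, the *core*, will acquire almost all the weight and drive the algorithm around a stable cycle. The class $\mathcal O$ will have almost no weight, but it will still decide the factor in every round.

For the current weights, let $W_{\mathcal L},W_{\mathcal O}$ be the class weights, and let $c_{\mathcal L},c_{\mathcal O}$ be the means of $yh(x)$ within the classes. Define the *score* of $h$ by

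$$S(h)=\max_\rho\,(W_{\mathcal L}c_{\mathcal L}+\rho W_{\mathcal O}c_{\mathcal O})\ \ \text{(Rule I)},\qquad S(h)=\sqrt{1-\min_{s\ge0,\,\rho}Z^2}\ \ \text{(Rule II)}.$$

Each rule selects a classifier of largest score, and

$$W_{\mathcal L}c_{\mathcal L}+W_{\mathcal O}c_{\mathcal O}\le S(h)\le\max(|c_{\mathcal L}|,|c_{\mathcal O}|). \tag{12}$$

The lower bound comes from $\rho=1$. The upper bound follows from $\rho\le1$ under Rule I, and from Eq. (7) applied to each class under Rule II.

If, within $\mathcal L$, the classifier $h$ is right on weight at least $\nu$ and wrong on weight at least $\nu$, then

$$S(h)\le\sqrt{1-4\nu^2}. \tag{13}$$

This holds because $S\le1-2\nu$ under Rule I and $Z\ge2\nu$ under Rule II.

**Step 1: parameters.** Choose a rational $\mu$ with $\Upsilon(\theta)<\mu<\kappa$. Let $\psi>0$ solve $\ln\cosh\psi=\mu\psi$, so that $\tanh\psi>\theta$. Choose positive integers $P<Q$ with

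$$\theta\le\theta':=2P/Q-1<\tanh\psi.$$

We need positive rationals $f_1,f_2$ such that

$$f_1\rho_+-(1-f_1)\rho_->\mu,\qquad 1-2f_1>\mu,\qquad 1-2f_1-2f_2>\mu, \tag{14}$$

$$V:=f_1(1+\rho_+)-(1-f_1)(1+\rho_-)<0,\qquad V':=-V-2f_2(1+\rho_-)<0. \tag{15}$$

At $f_1=(1-\kappa)/2$, Eq. (6) shows that $V=0$ and that the first two left sides in Eq. (14) equal $\kappa$. So we may take $0<f_2<(\kappa-\mu)/2$, and then $f_1$ slightly below $(1-\kappa)/2$.

Choose $q$ so that $qf_1$, $qf_2$ and $p=q(1+\mu)/2$ are integers. Split $\{1,\dots,q\}$ into sets $J_1,J_2,J_3$ with $|J_1|=qf_1$ and $|J_2|=qf_2$.

**Step 2: the cycle of the core.** Let $\Omega$ be the set of $\sigma\in\{\pm1\}^q$ with exactly $p$ entries $+1$. The case $p=q-1$ corresponds to the matrices with one error per classifier studied in [10]. For $\xi\in\mathbb R^q$, let $\Pi_\xi$ be the law on $\Omega$ proportional to $\exp(\sum_j\xi_j\sigma_j)$. Under $\Pi_\xi$, the mean of $\sigma_j$ is

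$$\tanh\big(\xi_j-G(\xi_{-j})\big),\qquad G(\zeta)=\frac12\ln\frac{E_p(e^{2\zeta_1},\dots,e^{2\zeta_{q-1}})}{E_{p-1}(e^{2\zeta_1},\dots,e^{2\zeta_{q-1}})}. \tag{16}$$

Here $\xi_{-j}$ omits coordinate $j$, and $E_p$ is the elementary symmetric polynomial of degree $p$.

The function $G$ is symmetric, and adding a constant to all its arguments adds that constant to $G$. It is also nondecreasing. Indeed, the derivative of $E_p/E_{p-1}$ in one variable has the sign of $E_{p-1}^2-E_pE_{p-2}$ in the remaining variables, which is nonnegative by Newton's inequalities. As in [3], comparing $\zeta$ with $\zeta'\pm\|\zeta-\zeta'\|_\infty$ gives

$$|G(\zeta)-G(\zeta')|\le\|\zeta-\zeta'\|_\infty. \tag{17}$$

Put $\xi_t^0=-t\psi/q$ for integer $t$, and $\lambda=e^{-2\psi/q}$. The Gaussian binomial formula gives

$$\frac{E_p(\lambda,\dots,\lambda^{q-1})}{E_{p-1}(\lambda,\dots,\lambda^{q-1})}=\frac{\lambda^p-\lambda^q}{1-\lambda^p}=\lambda^q.$$

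The last equality is $\lambda^p(1+\lambda^q)=2\lambda^q$, which restates $\ln\cosh\psi=\mu\psi$. Hence

$$G(\xi^0_{t+1},\dots,\xi^0_{t+q-1})=\xi^0_{t+q}. \tag{18}$$

Consider the parameters $(\xi^0_t,\dots,\xi^0_{t+q-1})$. By Eqs. (16) and (18), the first coordinate has mean $\tanh\psi$. When any other coordinate is omitted, monotonicity and Eq. (18) place $G$ between $\xi^0_{t+q}$ and $\xi^0_{t+q-1}$. So every other coordinate has mean in $[0,\tanh(\psi-\psi/q)]$.

**Step 3: the training set.** We may assume that $\delta<1$ is rational. There are four groups of samples, and each core sample carries a vector $\sigma\in\Omega$. The following table gives the values $yg_j(x)$ of weak classifiers $g_1,\dots,g_q$.

| Group | Class | Share of class | $j\in J_1$ | $j\in J_2$ | $j\in J_3$ |
|---|---|---|---|---|---|
| core | $\mathcal L$ | $\delta/2$ | $\sigma_j$ | $\sigma_j$ | $\sigma_j$ |
| all of $\mathcal O$ | $\mathcal O$ | $1$ | $+1$ | $-1$ | $-1$ |
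| twins | $\mathcal L$ | $\delta/2$ | $-1$ | $+1$ | $+1$ |
| bulk | $\mathcal L$ | $1-\delta$ | $-1$ | $-1$ | $+1$ |

Every sample also carries signs $z_1,\dots,z_M$ and an index $\ell$ modulo $Q$. Within each group all these variables are independent, with the following laws.

- In the core, $\sigma$ has law $\Pi_\xi$, where all $e^{2\xi_j}$ are rational.
- Each $z_m$ has mean $\tanh\beta$ in the core and $\tanh(\beta+\eta)$ in the other groups. Both means are rational.
- The index $\ell$ is uniform.

The parameters $\xi,\beta,\eta,M$ will be fixed in this order. All probabilities are rational, so repeating samples realizes them in a finite training set with uniform initial weights.

Define $u_m$ by $yu_m(x)=z_m$. For $j$ modulo $Q$, let $d_j$ be correct exactly when $\ell-j\in\{1,\dots,P\}$ modulo $Q$. Let $\mathcal H$ consist of all $\pm g_j$, $\pm u_m$ and $\pm d_j$. The average of the $d_j$ has margin $\theta'\ge\theta$.

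While only the $u_m$ and $g_j$ are selected, independence within the groups persists and $\ell$ stays uniform. By Eq. (12), $S(\pm d_j)\le\theta'$ throughout that time.

**Step 4: the first $M$ rounds.** Let $\nu>0$ be the smallest total initial weight of the core samples with a given $\sigma$. It does not depend on $\beta,\eta,M$. Choose $\beta$ and then $\eta>0$ with

$$\tanh\beta>\max\big(\theta',\sqrt{1-4\nu^2}\big),\qquad \tanh\eta\le\theta',\qquad \eta\le(k-1)\beta.$$

Let $\omega$ denote the weight outside the core divided by the weight of the core. We show by induction that each of the first $M$ rounds selects an unused $u_m$, takes steps in $[\beta,\beta+\eta]$ on both classes, and decreases $\omega$.

An unused $u_m$ has score at least $\tanh\beta$ by Eq. (12), and its negation has score at most 0. For a used $u_m$, the mean of $z_m$ lies in $[-\tanh\eta,\tanh\eta]$ in every group, so $S(\pm u_m)\le\theta'$. The core has not lost weight and the law of $\sigma$ is unchanged, so Eq. (13) applies to $\pm g_j$. Hence an unused $u_m$ is selected.

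For this classifier, $c_{\mathcal O}=\tanh(\beta+\eta)$ and $c_{\mathcal L}\in[\tanh\beta,\tanh(\beta+\eta)]$. Rule I therefore takes $\rho=1$ and $s\in[\beta,\beta+\eta]$. Under Rule II, the unconstrained optimal steps are $\operatorname{artanh}c_{\mathcal L}$ on $\mathcal L$ and $\beta+\eta$ on $\mathcal O$. They have $\rho\in[1,1+\eta/\beta]\subseteq[1,k]$, so these are the steps taken.

By Eq. (7), the round multiplies $\omega$ by at most

$$\frac{\cosh\beta\,\cosh\eta}{\cosh(\beta+\eta)}<1.$$

This completes the induction. After $M$ rounds, $\omega$ is as small as we wish if $M$ is large, and $\sigma$ still has law $\Pi_\xi$ in the core. From then on, all $\pm u_m$ have score at most $\theta'$ as long as only the $g_j$ are selected.

**Step 5: all later rounds.** Number the remaining rounds $t=1,2,\dots$, and read the index of $g_t$ modulo $q$. We show that round $t$ selects $g_t$.

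As long as this holds, extend $\xi_1,\dots,\xi_q$ by $\xi_{t+q}=\xi_t-s_t$. At the start of round $t$, the law of $\sigma$ in the core then has parameters $\xi_t,\dots,\xi_{t+q-1}$, in cyclic order starting from the coordinate of $g_t$. Let $\omega_t$ be the current value of $\omega$, and put

$$\Delta_t=\max_{1\le i<t+q}|\xi_i-\xi_i^0|,\qquad \chi_t=\xi_t-G(\xi_{t+1},\dots,\xi_{t+q-1}).$$

The mean of $yg_t(x)$ on the core is $\tanh\chi_t$. By Eqs. (17) and (18), $|\chi_t-\psi|\le2\Delta_t$.

*Claim. There are $\tau>0$ and $K_1\ge1$, depending only on $a$ and the parameters of Step 1, with the following property. If the earlier rounds followed the cycle and $\Delta_t,\omega_t\le\tau$, then round $t$ selects $g_t$. It uses $\rho_+$ if the index lies in $J_1$ and $\rho_-$ otherwise, and*

$$|s_t-\chi_t|\le K_1\omega_t. \tag{19}$$

To prove the claim, consider a classifier with mean $\tanh\chi$ on the core. Under Rule I, its score is within $2\omega_t$ of $\tanh\chi$. Under Rule II, for each fixed $\rho$,

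$$(1+\omega_t)Z=\frac{\cosh(s-\chi)}{\cosh\chi}+\omega_tR(s),\qquad 0<R(s)\le e^{ks},\quad |R'(s)|\le ke^{ks}. \tag{20}$$

Dropping $R$ bounds $\min Z$ from below. For $\chi\ge0$, taking $s=\chi$ bounds it from above.

Now let $\tau\to0$. By Step 2, under either rule $S(g_t)\to\tanh\psi$. The scores of $-g_t$ and of the other $\pm g_j$ are at most $\tanh(\psi-\psi/q)+o(1)$. These estimates are uniform in the distribution of the weight outside the core. All remaining scores are at most $\theta'<\tanh\psi$. So $g_t$ is selected when $\tau$ is small.

The value $yg_t(x)$ is constant on $\mathcal O$, which has positive weight. Both rules therefore take $\rho_+$ when this value is $+1$, and $\rho_-$ when it is $-1$.

Under Rule I, $|\tanh s_t-\tanh\chi_t|\le2\omega_t$, and both values are near $\tanh\psi<1$. This gives Eq. (19). Under Rule II, Eq. (20) and $Z_t\le1$ bound $s_t$ by a constant. Stationarity in $s$ gives

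$$|\sinh(s_t-\chi_t)|\le\omega_t\,ke^{ks_t}\cosh\chi_t,$$

and Eq. (19) follows again. The claim is proved.

In a round covered by the claim, $\xi_{t+q}=G(\xi_{t+1},\dots,\xi_{t+q-1})+\chi_t-s_t$. So Eqs. (17)–(19) give

$$\Delta_{t+1}\le\Delta_t+K_1\omega_t. \tag{21}$$

Next consider $q$ consecutive rounds covered by the claim. If all $s_t$ and $\chi_t$ were equal to $\psi$, these rounds would have two effects.

(a) The weight of each other group, relative to the core, would be multiplied by $e^{-q\psi r}\cosh^q\psi=e^{q\psi(\mu-r)}<1$. Here $r$ is the first, second or third left side of Eq. (14), for $\mathcal O$, the twins and the bulk respectively.

(b) The value $yF(x)$ would change by $q\psi V<0$ on $\mathcal O$ and by $q\psi V'<0$ on the bulk.

The actual $s_t$ and $\chi_t$ are within $(2+K_1)\tau$ of $\psi$. After decreasing $\tau$, the actual factors in (a) are at most a constant less than 1, and the actual changes in (b) are at most a negative constant. A single round multiplies $\omega_t$ by a bounded factor. Summing a geometric series, we obtain a constant $K_2$ such that

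$$\omega_1+\dots+\omega_{t+1}\le K_2\omega_1 \tag{22}$$

whenever the claim covers rounds $1,\dots,t$. Like $\tau$ and $K_1$, it does not depend on $\xi,\beta,\eta,M$.

Choose $\xi$ with $\Delta_1\le\tau/2$, then $\beta,\eta$ as in Step 4, and then $M$ so large that $K_1K_2\omega_1\le\tau/2$. By Eqs. (21) and (22) and induction, $\Delta_t,\omega_t\le\tau$ for all $t$. So the cycle continues forever. By (b), $yF_T(x)\to-\infty$ on $\mathcal O$ and on the bulk.

Finally, match a sample of $\mathcal O$ carrying signs $z$ with a twin carrying $-z$. Their labels are opposite, and so are their values of $yu_m(x)$ and $yg_j(x)$. Hence every selected classifier takes the same value on both. ∎

### Proof of Theorem 2

Eqs. (9) and (11) hold for arbitrary coefficients. With $s_t=s$ and $\gamma_t\ge\theta$, they give

$$\varepsilon\le\big[e^{\kappa s}(\cosh s-\theta\sinh s)\big]^T.$$

The bracket equals $1-(\theta-\kappa)s+O(s^2)$, which proves (i).

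For (ii), choose $\theta'=2P/Q-1\in[\theta,\kappa)$. Take $Q$ positives and $Q$ negatives, each class indexed by $\ell$ modulo $Q$. Let $\mathcal H$ consist of the two constants and the $\pm d_j$ of Step 3. The margin is at least $\theta'$.

While only constants are selected, the weights stay uniform within each class, so $S(\pm d_j)\le\theta'$. If the positives have weight $W$, then $S(+1)\ge(W-b)/a$ and $S(-1)\ge1-2W$. For every $W$,

$$\frac{2a}{2a+1}\cdot\frac{W-b}{a}+\frac1{2a+1}(1-2W)=\kappa.$$

So one of the constants has score at least $\kappa>\theta'$, and a constant is selected again. ∎
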